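# MONTE CARLO VALUE ITERATION WITHOUT CONTINUITY OR COMPACTNESS

Claude

*Autonomous unpublished manuscript*

Pál and Stachurski proved that value function iteration with a fixed Monte Carlo sample is uniformly consistent for compact models with continuous primitives. We extend their theorem to models in which both properties fail, provided that the irregular part is definable in an o-minimal structure. For semialgebraic models with discount factor $\rho$ and $p$-dimensional action sets, we show that the exact worst-case exponent of convergence is $\min\{1/2,\ \log(1/\rho)/\log(p+1)\}$. The upper bound is uniform over shock distributions, and the lower bound applies to every estimator.

KEYWORDS: Value iteration, Monte Carlo, o-minimal structures, minimax rates.

## 1. INTRODUCTION

Thresholds are common in dynamic economic models. Benefits are withdrawn at an asset limit, borrowers default, and firms leave the market. The resulting stochastic dynamic programs have discontinuous laws of motion, and their states often range over unbounded sets. Their primitives are nonetheless given by short formulas.

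Such programs are usually solved by value function iteration (VFI), each step of which requires integrals against the shock distribution $\phi$. One way to supply them is to draw $n$ shocks once and use their empirical distribution throughout. Iteration then yields a random function $V_n$ in place of the value function $V$.

Pál and Stachurski (n.d., 2013), henceforth PS, proved that $V_n\to V$ uniformly with probability one when the state and action spaces are compact and the primitives are continuous. They obtained the rate $n^{-1/2}$ under a Donsker condition, which they verified in a Lipschitz case and in a monotone case with scalar shocks. We cite their results by the numbering of the working paper.

This paper makes three contributions.

1. We prove almost sure uniform convergence for a class of models that contains theirs and permits jumps and unbounded spaces (theorems 4.1 and 5.1).
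2. For semialgebraic models with $p$-dimensional action sets, we bound the error uniformly in $\phi$. The rate is $n^{-1/2}$ if $(p+1)\rho^2<1$, and hence at every discount factor when choices are discrete. It is $n^{-\log(1/\rho)/\log(p+1)}$ if $(p+1)\rho^2>1$ (theorem 6.1).
3. We show that the slower rate is minimax optimal up to logarithms. Its exponent cannot be improved even for semialgebraic models that satisfy the standing assumptions of PS (theorem 6.2).

The analysis of randomized Bellman operators goes back at least to Rust (1997). The strongest recent results known to us rely on Lipschitz conditions. Zhou, Song and Yüksel (2024) give sample complexity bounds, and Wang et al. (2024) give minimax rates for robust control. Chen, Isik and Milz (2026) develop root-$n$ limit theory for $V_n$ in compact Lipschitz models, following finite horizon work of Milz and Shapiro (2025). Keehan and Royset (2025) study consistency in the sense of epi-convergence. Our rate theorem covers different models from the Lipschitz results and does not subsume them.

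The closest work in method is Nguyen, Westerhout and Guo (2026), who use o-minimality for static sample average approximation with discontinuous integrands. In the static problem the integrand is a primitive. Here it contains $V$, which arises from infinitely many integrations and maximizations and need not be definable. Theorem 6.2 shows that this changes the rate. Ng and Jordan (2000) use combinatorial dimensions to analyze policy search with fixed random numbers, and Bolte, Gaubert and Vigeral (2015) apply definability to finite-state stochastic games.

Several of our tools are borrowed. Replacing an integral by a finite average to retain definability appears in Koiran (1995); see also Ben Yaacov (2009). Bounding dimensions by counting cells follows Goldberg and Jerrum (1995), and our perturbation to general position is in the manner of Pollack and Roy (1993). Inductive bounds on linear dependences in scenario trees are familiar from stochastic integer programming (Klein, 2022). The lower bound adapts the sum-check idea of Lund et al. (1992), and is related to the doubly exponential examples of Davenport and Heintz (1988).

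Sections 2 and 3 give the background and the model. Sections 4 and 5 establish consistency, and section 6 treats rates. Section 7 lists open questions, and section 8 contains the deferred proofs.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the supremum norm and $\mathscr C(\mathbb T)$ for the bounded continuous functions on $\mathbb T$. Constants $C,c>0$ may change from line to line.

The shocks $U_1,U_2,\ldots$ are the coordinates of the completed product space $(\mathbb U,\phi)^{\mathbb N}$, and $\phi_n$ is the empirical distribution of the first $n$. As in PS, nonnegative maps that may be nonmeasurable tend to zero *almost surely* if they have measurable majorants that do so.

For a uniformly bounded class $\{h_y\}$ of measurable functions on $\mathbb U$, put $Z_n:=\sup_y|\int h_y\,d(\phi_n-\phi)|$. The class is *Glivenko–Cantelli* if $Z_n\to0$ almost surely. Its *pseudo-dimension* is the largest number $N$ of pairs $(u^i,t^i)$ for which the vector $(\mathbf 1\{h_y(u^i)>t^i\})_{i\le N}$ takes all $2^N$ values. We use the following facts.

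**(E1)** The class is Glivenko–Cantelli if $y$ ranges over a compact metric space and $h_y(u)$ is continuous in $y$ (van der Vaart, 1998, example 19.8).

**(E2)** Pairwise sums, and pairwise products, of members of two uniformly bounded Glivenko–Cantelli classes form Glivenko–Cantelli classes (van der Vaart and Wellner, 2000, theorem 3).

**(E3)** Let $h_y(u)$ be jointly Borel on a product of Euclidean Borel sets, with $|h_y|\le A$. Then $Z_n$ is universally measurable, and
$$\mathbf P\{Z_n>\mathbf EZ_n+A\sqrt{2t/n}\}\le e^{-t}\qquad(t>0)$$
(McDiarmid, 1989). If the pseudo-dimension is at most $\nu$, where $\nu\ge1$, then $\mathbf EZ_n\le CA\sqrt{\nu/n}$ with $C$ universal (van der Vaart and Wellner, 1996, theorems 2.6.7 and 2.14.1).

A *sign cell* of a finite list of polynomials is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each. A *semialgebraic* set is a union of sign cells of some finite list.

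An *o-minimal structure* assigns to each $\mathbb R^d$ a Boolean algebra of *definable* subsets. These must include the semialgebraic sets and be closed under products and coordinate projections, and every definable subset of $\mathbb R$ must be a finite union of points and intervals. A map is definable if its graph is. The semialgebraic sets form one such structure. A larger one contains $\exp$, $\log$ and all real powers (Wilkie, 1996). The next facts are in van den Dries (1998, chapters 1, 3, 5 and 6).

**(D1)** Definable maps are Borel. Sums, products and compositions of definable maps are definable, as are finite-valued suprema over definable families of sets.

**(D2)** If $(y,u)\mapsto h_y(u)$ is definable, then $\{h_y\}$ has finite pseudo-dimension.

**(D3)** A nonempty-valued correspondence with definable graph has a definable selection.

For rates we need two quantitative results.

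**(S1)** Let $P(x,z)$ be a polynomial of degree at most $D$ on $\mathbb R^d\times\mathbb R^N$, with $N\ge1$. Then $\{x:P(x,z)=0\text{ for some }z\}$ is a union of sign cells of at most $e^{CN}$ polynomials of degree at most $e^{CN}$, where $C=C(d,D)$ (Renegar, 1992, part I, theorem 1.2).

**(S2)** The sign cells of $s\ge1$ polynomials of degree at most $D\ge1$ on $\mathbb R^d$ have at most $C(sD)^d$ connected components in total, where $C=C(d)$ (Pollack and Roy, 1993).

## 3. SET UP

### 3.1. The Model

States, actions and shocks lie in metric spaces $\mathbb X$, $\mathbb A$ and $\mathbb U$. The feasible correspondence $\Gamma$ has nonempty values and graph $\mathbb G$. A pair $y=(x,a)\in\mathbb G$ earns $r(y)$ and leads to the state $F(y,U)$, where $U$ is a fresh draw from the Borel distribution $\phi$. The discount factor is $\rho\in(0,1)$. By a *model* we mean all of these objects except $\phi$.

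A model is *tame* if states, actions and shocks split into two blocks, with $\mathbb G=\mathbb G_1\times\mathbb G_2$, $\mathbb U=\mathbb U_1\times\mathbb U_2$ and
$$F(y,u)=\big(F_1(y_1,u_1),\,F_2(g(y_1),y_2,u)\big),\qquad r(y)=\psi(g(y_1),y_2),$$
and the following conditions hold.

(i) The sets $\mathbb X_1,\mathbb G_1,\mathbb U_1$ and the maps $F_1$ and $g\colon\mathbb G_1\to[0,1]^J$ are definable in one o-minimal structure.

(ii) The spaces $\mathbb X_2$ and $\mathbb A_2$ are compact, and $\Gamma_2$ is continuous with compact values. The maps $\psi$ and $F_2(\cdot,\cdot,u)$ are continuous on $[0,1]^J\times\mathbb G_2$, and $F_2$ is Borel in $u$.

The setting of PS is the case where the first block is a single point. If the second block is a single point, so that $r=\psi\circ g$, we call the model *definable*. A definable model is *semialgebraic* if the objects in (i) are semialgebraic and $\psi$ is Hölder continuous.

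EXAMPLE 3.1 A household with wealth $x\ge0$ saves $a\in[0,x]$ and obtains utility $1-e^{-(x-a)}$. Its next wealth is $u'a+u''+\mathbf 1\{a\le\bar a\}$, where $u',u''\ge0$ are shocks and the last term is an asset-tested transfer. The state space is unbounded, and $F$ jumps at $\bar a$ for every shock. Taking $g=(x-a)/(1+x-a)$ shows that the model is semialgebraic.

### 3.2. Value Function Iteration

A *policy* is a Borel selection $\sigma$ of $\Gamma$. Let $V_\sigma(x)$ be its expected discounted reward from $x$, and let $V:=\sup_\sigma V_\sigma$. We write $V^\phi$ when the distribution varies. For bounded Borel $v$, set
$$Tv(x):=\sup_{a\in\Gamma(x)}\Big\{r(x,a)+\rho\int v[F(x,a,u)]\,\phi(du)\Big\}.\tag{1}$$
A policy is *$\epsilon$-greedy* for $v$ if it comes within $\epsilon$ of this supremum at every $x$.

Since $T$ need not preserve continuity, we need a different space in which to iterate. For a tame model, let $\mathscr V_0$ consist of the functions
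$$v(x)=w_{\theta(x_1)}(x_2),\tag{2}$$
where $\theta$ is definable with finite range and each $w_j$ is in $\mathscr C(\mathbb X_2)$. Let $\mathscr V$ be the uniform closure of $\mathscr V_0$. In the setting of PS, $\mathscr V=\mathscr C(\mathbb X)$. In a definable model, rounding shows that $\mathscr V$ contains every bounded definable function.

## 4. RANDOM VFI

Let $R_n$ be the operator (1) with $\phi_n$ in place of $\phi$. Random VFI computes $R_n^kv$ for some $v\in\mathscr V$ and large $k$. We measure integration error by the seminorm
$$\Delta_n(v):=\sup_{y\in\mathbb G}\Big|\int v[F(y,u)]\,(\phi_n-\phi)(du)\Big|\le2\|v\|.$$
Comparing suprema gives
$$\|Tv-Tw\|\le\rho\|v-w\|,\qquad\|R_nv-Tv\|\le\rho\,\Delta_n(v).\tag{3}$$

The following lemma is proved in section 8.

LEMMA 4.1 *In a tame model, for every $\phi$ and every $v\in\mathscr V$,*

1. *$\Delta_n(v)\to0$ almost surely;*
2. *$Tv\in\mathscr V$; and*
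3. *an $\epsilon$-greedy policy for $v$ exists for each $\epsilon>0$.*

THEOREM 4.1 *Let the model be tame and let $\phi$ be arbitrary. Then $T$ and every realization of $R_n$ are contractions of modulus $\rho$ on $\mathscr V$. Their fixed points are $V$ and $V_n:=V^{\phi_n}$ respectively, and*
$$\|V_n-V\|\le\frac{\rho}{1-\rho}\,\Delta_n(V)\to0\quad\text{almost surely.}\tag{4}$$

PROOF: By lemma 4.1 and (3), $T$ is a contraction on the complete space $\mathscr V$. Call its fixed point $v^*$. Let $T_\sigma$ be (1) with the action fixed at $\sigma(x)$. This is a monotone contraction on the bounded Borel functions, with fixed point $V_\sigma$.

Every policy satisfies $T_\sigma v^*\le v^*$, so $V_\sigma\le v^*$. An $\epsilon$-greedy policy satisfies $T_\sigma v^*\ge v^*-\epsilon$, so $V_\sigma\ge v^*-\epsilon/(1-\rho)$. Hence $v^*=V$. As $\phi$ was arbitrary, the same reasoning applies to $R_n$. Finally,
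$$\|V_n-V\|\le\|R_nV_n-R_nV\|+\|R_nV-TV\|\le\rho\|V_n-V\|+\rho\,\Delta_n(V),$$
and $\Delta_n(V)\to0$ almost surely because $V\in\mathscr V$. *Q.E.D.*

The theorem also controls policies. If $\sigma$ is $\epsilon$-greedy for $V_n$, then $T_\sigma V\ge V-\epsilon-2\rho\|V_n-V\|$, so $\sigma$ loses at most $(\epsilon+2\rho\|V_n-V\|)/(1-\rho)$.

In a definable model, $V_n(x)$ is a uniform limit of functions definable jointly in $x$ and the sample: iterate $R_n$ from zero with $g$ rounded to a finite grid. Thus $\|V_n-V\|$ is universally measurable. Its convergence is uniform over distributions, as shown in section 8.

PROPOSITION 4.1 *In a definable model, $\sup_\phi\mathbf E\|V_n-V\|\to0$.*

EXAMPLE 4.1 Compactness cannot be dropped without some substitute. Take $\mathbb X=\mathbb U=[0,1]$, $\Gamma\equiv\{1,2,\ldots\}$, $r(x,a)=x$, $F(x,a,u)=\cos^2(\pi au)$ and $\phi$ uniform. Then $V(x)=x+\rho/(2-2\rho)$. By Dirichlet's simultaneous approximation theorem, $V_n(x)=x+\rho/(1-\rho)$ for every sample.

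## 5. RANDOM FITTED VFI

In practice each iterate is replaced by a function with a finite description. We represent this step by a nonexpansive operator $L\colon\mathscr V\to\mathscr V$. Then $LT$ and $LR_n$ are contractions, with fixed points $\hat V$ and $\hat V_n$.

THEOREM 5.1 *In a tame model, $\|\hat V_n-\hat V\|\to0$ almost surely. If the model is definable and $Lv$ is definable for every $v$, then $\mathbf E\|\hat V_n-\hat V\|=O(n^{-1/2})$, with outer expectation if necessary.*

PROOF: The last step in the proof of theorem 4.1 gives $\|\hat V_n-\hat V\|\le\rho(1-\rho)^{-1}\Delta_n(\hat V)$, so lemma 4.1 yields the first claim. Under the additional hypotheses, $\hat V=LT\hat V$ is definable, and (D2) and (E3) yield the second. *Q.E.D.*

The second claim covers piecewise linear interpolation with no Lipschitz or monotonicity condition on $F$, although its constant depends on $L$. The remaining error satisfies $\|\hat V-V\|\le(1-\rho)^{-1}\|LV-V\|$, and need not be small if $L$ ignores the jumps of $V$. In a definable model it can be made arbitrarily small by piecewise constant interpolation on a suitable finite definable partition, since $V\in\mathscr V$.

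## 6. RATES OF CONVERGENCE

We return to $\|V_n-V\|$ and restrict attention to semialgebraic models. Put
$$p:=\max_{x\in\mathbb X}\dim\Gamma(x),\qquad\kappa:=\frac{\log(1/\rho)}{\log(p+1)},$$
with $\kappa=\infty$ when $p=0$. Thus $p$ counts the continuous choice variables, and discrete choices do not contribute to it.

### 6.1. The Upper Bound

THEOREM 6.1 *For every semialgebraic model there is a constant $C$ such that, for all $\phi$ and all $n\ge2$,*
$$\mathbf E\|V_n-V\|\le C\varepsilon_n,\qquad\varepsilon_n:=\begin{cases}n^{-1/2}&\text{if }(p+1)\rho^2<1,\\ n^{-1/2}\log n&\text{if }(p+1)\rho^2=1,\\ n^{-\kappa}&\text{if }(p+1)\rho^2>1.\end{cases}$$
*Moreover, for every $t>0$, we have $\|V_n-V\|\le C(\varepsilon_n+\sqrt{t/n})$ with probability at least $1-e^{-t}$.*

The dimensions of the state and the shock affect only the constant.

For a function $v$ on $\mathbb X$, let $\Pi(v,N)$ be the supremum, over $u^1,\ldots,u^N\in\mathbb U$, of the number of distinct vectors
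$$\big(v[F(y,u^1)],\ldots,v[F(y,u^N)]\big),\qquad y\in\mathbb G.\tag{5}$$
Set $\beta_k:=(p+1)^k$ if $p\ge1$, and $\beta_k:=(k+1)^2$ if $p=0$. The main work lies in the next proposition, proved in section 8.

PROPOSITION 6.1 *For every semialgebraic model there is a constant $C$ with the following property. For each $\phi$ there are semialgebraic functions $v_0=0,v_1,v_2,\ldots$ such that*
$$\|v_k-V\|\le C\rho^k,\qquad\Pi(v_k,N)\le N^Ce^{C\beta_k}\qquad(k\ge0,\ N\ge1).$$

The function $v_k$ will be the value of a problem on a scenario tree of depth $k$. The tree is very wide, but each boundary between level sets of $v_k$ is accounted for by a subtree with at most $p+1$ branches at each node. This is the source of $(p+1)^k$.

PROOF OF THEOREM 6.1: Let $w_k:=v_k-v_{k-1}$. Then $V=\sum_{k\ge1}w_k$, with $\|w_k\|\le C\rho^k$ and $\Pi(w_k,N)\le\Pi(v_k,N)\Pi(v_{k-1},N)$. If the class $\{w_k[F(y,\cdot)]\}$ realizes all patterns on $N$ pairs, then $2^N\le N^Ce^{C\beta_k}$. Its pseudo-dimension is therefore at most $C\beta_k$. By (E3) and the bound $\Delta_n(w)\le2\|w\|$,
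$$\mathbf E\Delta_n(V)\le C\sum_{k\ge1}\rho^k\min\big\{1,\sqrt{\beta_k/n}\big\}.$$
If $p=0$, this is $O(n^{-1/2})$. Otherwise split the sum at $K:=\lceil\log n/\log(p+1)\rceil$ to obtain
$$\mathbf E\Delta_n(V)\le Cn^{-1/2}\sum_{k\le K}\big(\rho\sqrt{p+1}\big)^k+Cn^{-\kappa}\le C\varepsilon_n.$$
Both claims now follow from (4) and (E3). *Q.E.D.*

### 6.2. The Lower Bound

For a given model, let
$$\operatorname{Risk}_n:=\inf_{\tilde V}\sup_\phi\mathbf E\|\tilde V-V^\phi\|,$$
where $\tilde V$ ranges over all estimators based on the model and $U_1,\ldots,U_n$. The rate $n^{-1/2}$ cannot be improved in general: when $F(x,a,u)=u\in\{0,1\}$ and $r(x,a)=x$, estimating $V$ amounts to estimating a Bernoulli mean. The next theorem shows that $\kappa$ cannot be improved either.

THEOREM 6.2 *Fix $p\ge1$ and $\rho\in(0,1)$.*

1. *For every $\eta\in(0,1)$ there is a semialgebraic model with $\Gamma\equiv[0,1]^p$, compact $\mathbb X$ and $\mathbb U$, linear $r$ and Hölder continuous $F$, such that $\operatorname{Risk}_n\ge n^{-\kappa-\eta}$ for all large $n$. In this model there is a fixed $\phi$ under which, almost surely, $\|V_n-V\|\ge n^{-\kappa-\eta}$ for all large $n$.*
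2. *There are a semialgebraic model with $\Gamma\equiv[0,1]^p$ and a constant $C$ such that $\operatorname{Risk}_n\ge n^{-\kappa}(\log n)^{-C}$ for all large $n$.*

The models in part 1 satisfy the standing assumptions of PS. Root-$n$ convergence can therefore fail in their setting, with semialgebraic primitives and one choice variable, whenever $\rho>1/\sqrt2$.

In our construction the controller must show that a very large number is an integer. Each period replaces this claim by one with about $1/(p+1)$ times as many digits.

Fix an integer $B>p$. Let $H$ be the least power of two with $H\ge(p+1)B^p$, and let $W:=(B!)^p$. Given $(s,w)\in[0,1]^2$, an action $a\in[0,1]^p$ and a shock $\zeta\in\{1,\ldots,B\}$, a *reduction step* is
$$(s,w)\mapsto\Big(\frac tH,\frac{P(\zeta)}H\Big),\qquad t:=s^{1/(p+1)},\quad P(\zeta):=w+\sum_{j=1}^pa_j(\zeta^j-t^j).\tag{6}$$
The image lies in $[0,1]^2$ because $0\le P(\zeta)\le1+pB^p\le H$.

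Let $b_0:=3$, $b_k:=(p+1)(b_{k-1}-1)$ and $s_k:=H^{-b_k}$. The sequence $b_k$ is strictly increasing, and induction gives
$$(p+1)^k+2\le b_k\le3(p+1)^k.$$
For $k\ge1$, the step (6) sends $s_k$ to $s_{k-1}$, and the corresponding $1/t$ is an integer. The next lemma is proved in section 8.

LEMMA 6.1 *Perform $k$ reduction steps from $(s_k,w)$, ending at $(s_0,w_0)$. Each action is chosen before the corresponding shock is seen.*

1. *If $w\in s_k\mathbb Z$, some policy ensures $w_0\in s_0\mathbb Z$ for every sequence of shocks.*
2. *Suppose $w=s_kN/q$, where $q>B$ is a prime not dividing the integer $N$, and the shocks are independent and uniform. Under any policy, with probability at least $(1-p/B)^k$,*
$$\operatorname{dist}(w_0,s_0\mathbb Z)\ge s_k\,q^{-1}(H^2W)^{-k}.$$

PROOF OF THEOREM 6.2: *The continuous model.* Fix an integer $m\ge1$ and put $\alpha:=(p+1)^{-m}$. Let $s_{-1}$ be the image of $s_0$ under (6). The map $s\mapsto t/H$ is strictly increasing and $s_1<s_0$, so the orbit of each $s_k$ is strictly increasing. Let $\chi$ be the piecewise linear tent function that equals one at $s_0$ and vanishes outside $(s_1,s_{-1})$.

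The state is $(i,s,w,z)\in\{0,1\}\times[0,1]^3$, the shock is $(\zeta,\xi)\in\{1,\ldots,B\}\times[0,1]$, and the reward is $-z$. If $i=1$, the next state is $(0,s,\xi w,0)$. If $i=0$, then $i$ stays at zero, $(s,w)$ moves by (6), and
$$z\mapsto\max\{z^\alpha,\ \chi(s)\operatorname{dist}(w,s_0\mathbb Z)\}.$$
This model has the stated regularity. It is semialgebraic because the distance function has finitely many linear pieces on $[0,1]$.

Call $\phi$ a *test distribution* if $\zeta$ is uniform on $\{1,\ldots,B\}$ and $\xi=1/q$ for an independent random prime $q>B$. For a finite set $Q$ of primes with product $N_Q\le1/s_k$, put $x_Q:=(1,s_k,s_kN_Q,0)$. Part 1 of lemma 6.1 gives
$$V^\mu(x_Q)=0\quad\text{whenever}\quad\mu\{\zeta\in\{1,\ldots,B\},\ 1/\xi\in Q\}=1.\tag{7}$$

Now take a test distribution, and suppose that the first prime drawn satisfies $q\notin Q$ and $q\le1/s_k$. By part 2 of the lemma, with conditional probability at least $(1-p/B)^k$, the state at time $k+2$ has
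$$z\ge s_k^2(H^2W)^{-k}\ge\exp(-C(p+1)^k).$$
After another $\lceil k/m\rceil$ periods, $z\ge e^{-C}$. Consequently
$$V^\phi(x_Q)\le-G_k\,\phi\{q\notin Q,\ q\le1/s_k\},\tag{8}$$
where $G_k:=c\,[\rho^{1+1/m}(1-p/B)]^k$.

Since $\rho=(p+1)^{-\kappa}$, we can choose $B$ and $m$ so large that the bracket is at least $(p+1)^{-\kappa-\eta/2}$. Given $n$, let $k$ be the least integer with $(p+1)^k\ge n\log^2n$. Then
$$G_k\ge c\,(n\log^2n)^{-\kappa-\eta/2}.\tag{9}$$
List the primes above $B$ as $q_1<q_2<\cdots$. We have $q_j\le(B+j)^2$ and $1/s_k\ge2^{n\log^2n}$. Hence, for fixed $A$ and all large $n$,
$$\text{any }2n\text{ primes }q_j\text{ with }j\le n^A\text{ have product at most }1/s_k.\tag{10}$$

*A fixed distribution.* Take the test distribution in which $q_j$ has probability proportional to $j^{-1-\eta/4}$. The probability that one of the first $n$ indices exceeds $n^{12/\eta}$ is $O(n^{-2})$. By the Borel–Cantelli lemma and (10), the set $Q$ of sampled primes almost surely satisfies $N_Q\le1/s_k$ for all large $n$.

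By (7), $V_n(x_Q)=0$. At least $n$ of the primes $q_1,\ldots,q_{2n}$ lie outside $Q$, and their total mass is at least $cn^{-\eta/4}$. Thus (8) and (9) give $\|V_n-V\|\ge cn^{-\eta/4}G_k\ge n^{-\kappa-\eta}$ for large $n$.

*The minimax bound.* We use a form of Assouad's argument. Split $q_1,\ldots,q_{4n}$ into $2n$ pairs, and form $Q$ by choosing one member of each pair with independent fair coins. Draw the sample from the test distribution whose prime is uniform on $Q$, and write $V^Q$ for its value function. By (7), (8) and (10), any two such sets satisfy
$$\|V^Q-V^{Q'}\|\ge G_k\,|Q'\setminus Q|/(2n).$$

Let $Q'$ be a conditionally independent copy of $Q$ given the sample. At least $n$ pairs are unobserved, and their coins remain fair, so $\mathbf E|Q'\setminus Q|\ge n/2$. For any estimator, the triangle inequality now gives
$$2\,\mathbf E\|\tilde V-V^Q\|\ge\mathbf E\|V^Q-V^{Q'}\|\ge G_k/4.$$
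Hence $\operatorname{Risk}_n\ge G_k/8$, and (9) completes part 1.

*The discontinuous model.* To let $B$ grow with $n$ within one model, we store $1/H$ in the state. The state is $(i,h,s,w)\in\{0,1\}\times[0,1]^3$, and the shock is $(\zeta,\xi)\in[1,\infty)\times[0,1]$. The coordinate $h$ never changes, and the next value of $i$ is always zero. If $i=1$, then $(s,w)\mapsto(s,\xi w)$. If $i=0$, then, with $t$ and $P$ as in (6),
$$(s,w)\mapsto\begin{cases}(ht,\ \min\{1,hP(\zeta)\})&\text{if }s<h^3,\\ (2s,\ 2w\bmod1)&\text{if }h^3\le s\le1/2,\\ (s,w)&\text{otherwise.}\end{cases}$$
The reward is $-\mathbf 1\{s=1,\ w\ne0\}$.

Start from $x_Q:=(1,1/H,s_k,s_kN_Q)$. The first transition is followed by $k$ reduction steps and $3\log_2H$ doublings. At that point $s=1$, and $w=0$ exactly when $w_0\in s_0\mathbb Z$. Therefore (7) and (8) hold with
$$G_k=\rho^{\,k+1+3\log_2H}(1-p/B)^k.$$
Choose $k$ as before and $B:=2pk$. Then $(1-p/B)^k\ge1/2$ and $\log H=O(\log\log n)$, while (10) remains valid. The minimax argument gives $\operatorname{Risk}_n\ge G_k/8\ge n^{-\kappa}(\log n)^{-C}$. *Q.E.D.*

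## 7. CONCLUSION

Definability can replace continuity and compactness in the convergence theorem for random VFI. For semialgebraic models, the worst-case exponent depends only on the discount factor and the number of continuous choices, and random VFI attains it.

Several questions remain. Our upper and lower bounds differ by logarithmic factors when $(p+1)\rho^2\ge1$, so we do not know whether the rate $n^{-1/2}$ survives at the threshold. We have not made the constants explicit or obtained rates for $V_n$ in general definable models. Our slow examples use discrete shocks, and restrictions on $\phi$ may permit faster convergence.

## 8. REMAINING PROOFS

PROOF OF LEMMA 4.1: Since $\Delta_n(v)\le\Delta_n(v')+2\|v-v'\|$, it is enough to prove part 1 for $v$ of the form (2). For such $v$,
$$v[F(y,u)]=\sum_j\mathbf 1\{\theta[F_1(y_1,u_1)]=j\}\;w_j[F_2(g(y_1),y_2,u)].$$
For each $j$, the indicators form a Glivenko–Cantelli class by (D2), (E3) and the Borel–Cantelli lemma. The second factors belong to a class indexed continuously by the compact set $[0,1]^J\times\mathbb G_2$. Part 1 follows from (E1) and (E2).

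Now fix $v\in\mathscr V$ and $\epsilon>0$. We make three successive changes to the maximand in (1), each of which moves it by at most $\epsilon$ uniformly on $\mathbb G$.

- Replace $v$ by a nearby function of the form (2).
- Replace $\phi$ by the empirical distribution of suitable points $u^1,\ldots,u^m$. These exist by part 1.
- Replace $g$, in both $r$ and $F_2$, by its rounding $\tilde g$ to a fine finite grid. This is justified by uniform continuity, since only finitely many shocks remain.

Define the label
$$\ell(y_1):=\big(\tilde g(y_1),\,\theta[F_1(y_1,u^1_1)],\ldots,\theta[F_1(y_1,u^m_1)]\big),$$
a definable map with finite range. The new maximand has the form $q_{\ell(y_1)}(y_2)$, with each $q_\ell\in\mathscr C(\mathbb G_2)$. The set $\Lambda(x_1)$ of labels attainable at $x_1$ takes finitely many values, each on a definable set. The supremum of the new maximand is
$$\max_{\ell\in\Lambda(x_1)}\ \max_{a_2\in\Gamma_2(x_2)}q_\ell(x_2,a_2),$$
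which lies in $\mathscr V_0$ by Berge's theorem. It is within $3\epsilon$ of $Tv$, proving part 2.

For each label, (D3) selects an action $a_1$ producing that label wherever it is attainable, and the measurable maximum theorem selects a maximizing $a_2$. Using the first best label at each state gives a policy that is $6\epsilon$-greedy for $v$. This proves part 3. *Q.E.D.*

PROOF OF PROPOSITION 4.1: Call a family $(v^\phi)$ in $\mathscr V$, indexed by all distributions, *approximable* if for each $\epsilon>0$ there is one bounded definable function $w(\vartheta,x)$ such that every $v^\phi$ is within $\epsilon$ of some section $w(\vartheta,\cdot)$. By (D2) and (E3),
$$\mathbf E\Delta_m(w(\vartheta,\cdot))\le C_w\,m^{-1/2}\quad\text{for all }\phi,\ \vartheta,\ m.\tag{11}$$
It follows that $\sup_\phi\mathbf E\Delta_n(v^\phi)\to0$ for an approximable family.

Given such a family and $\epsilon>0$, choose $m$ to make the right side of (11) at most $\epsilon$, and a bounded definable $\tilde r$ within $\epsilon$ of $r$. Write $T^\phi$ for (1). For each $\phi$ there are $\vartheta,u^1,\ldots,u^m$ such that $T^\phi v^\phi$ is within $3\epsilon$ of
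$$x\mapsto\sup_{a\in\Gamma(x)}\Big\{\tilde r(x,a)+\frac\rho m\sum_{i=1}^mw(\vartheta,F(x,a,u^i))\Big\}.$$
This function is bounded and definable jointly in $x$ and these parameters, so $(T^\phi v^\phi)$ is approximable.

By induction, $((T^\phi)^k0)$ is approximable for every $k$. These iterates converge to $V^\phi$ uniformly in $\phi$, so $(V^\phi)$ is approximable as well. Now apply (4). *Q.E.D.*

Proposition 6.1 rests on a counting lemma, which we state abstractly. Say that a set has *complexity at most $D$* if it is a coordinate projection of the zero set of one polynomial of degree at most $D$ in at most $D$ variables. Every semialgebraic set has finite complexity: express $P>0$ as $\exists t\,(t^2P=1)$, intersections by sums of squares, and unions by products. Fixing some coordinates does not increase complexity.

Fix $p\ge0$ and $D\ge2$. A *tower* of height $k$ has layers $j=1,\ldots,k$. Layer $j$ has a dimension $d_j\le D$, a size $M_j\ge3$, and two lists of length at most $M_j$:

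- a list $\mathscr P_j$ of polynomials of degree at most $D$ on $\mathbb R^{d_j}\times\mathbb R^p$;
- a list $\mathscr F_j$, empty when $j=1$, of $C^\infty$ maps $f\colon O_f\to\mathbb R^{d_{j-1}}$. Here $O_f\subset\mathbb R^{d_j}\times\mathbb R^p$ is open, and the graph of $(f,f')$ has complexity at most $D$, where $f'$ is the Jacobian.

The tower determines a tree. Its root has height $k$, and a node $\tau$ of height $j$ has a child $\tau f$ of height $j-1$ for each entry $f$ of $\mathscr F_j$. Given $x\in\mathbb R^{d_k}$ and actions $\mathbf a=(a_\tau)$ with $a_\tau\in\mathbb R^p$, set
$$x_{\rm root}:=x,\qquad y_\tau:=(x_\tau,a_\tau),\qquad x_{\tau f}:=f(y_\tau).\tag{12}$$
Each $y_\tau$ is a smooth function of $(x,\mathbf a)$ on an open set. It involves only the actions on the path from the root to $\tau$.

A *plan* consists of a subtree $\mathscr T$ containing the root and, for each $\tau\in\mathscr T$ of height $j$, a sign cell $S_\tau$ of $\mathscr P_j$. We require $S_\tau\subset O_f$ whenever $\tau f\in\mathscr T$. The plan is *feasible at $x$* if some $\mathbf a$ gives $y_\tau\in S_\tau$ for all $\tau\in\mathscr T$. The *type* of $x$ is the set of plans feasible at $x$.

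LEMMA 8.1 *Let $\gamma_0:=1$ and $\gamma_j:=(p+1)\gamma_{j-1}+\log M_j$. The number of types is at most $e^{C\gamma_k}$, where $C$ depends only on $p$ and $D$.*

PROOF: There are finitely many plans, so we can take a finite set $Z$ containing one point of each type.

*Step 1: Closed constraints.* For a sign cell $S$, let $S(\delta,\epsilon)$ be the compact set defined by $|y|^2\le1/\delta$ and, for each polynomial $P$ of the layer, by
$$P\ge\delta,\qquad P\le-\delta\qquad\text{or}\qquad|P|\le\epsilon,$$
according as $P$ is positive, negative or zero on $S$. Then $S(\delta,0)$ increases to $S$ as $\delta\downarrow0$, and $S(\delta,\epsilon)$ decreases to $S(\delta,0)$ as $\epsilon\downarrow0$.

Choose $\delta>0$ so that any plan feasible at a point of $Z$ remains feasible there when each $S_\tau$ is replaced by $S_\tau(2\delta,0)$. Then choose $\epsilon>0$ so that

(a) $S(\delta,\epsilon)\subset O_f$ whenever $S$ and $f$ belong to the same layer and $S\subset O_f$; and

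(b) any plan infeasible at a point of $Z$ remains infeasible there when each $S_\tau$ is replaced by $S_\tau(\delta,\epsilon)$.

Property (a) holds for small $\epsilon$ by compactness. Given (a), the tuples $(y_\tau)\in\prod_{\tau\in\mathscr T}S_\tau(\delta,\epsilon)$ that satisfy (12) at a given $x$ form a compact set. For an infeasible plan these sets decrease to the empty set as $\epsilon\downarrow0$, which gives (b).

At each node $\tau$ of height $j$, introduce the following inequalities, each with its own threshold $c$:

- $|y_\tau|^2\le c$, with $c\in(1/(2\delta),1/\delta)$;
- for each $P\in\mathscr P_j$ and each sign, $\pm P(y_\tau)\le c$, with $c\in(-2\delta,-\delta)$;
- for each $P\in\mathscr P_j$ and each sign, $\pm P(y_\tau)\le c$, with $c\in(0,\epsilon)$.

There are at most $5M_j$ of these *constraints* at the node. Write the $i$-th constraint in the tree as $P_i(y_{\tau(i)})\le c_i$. Each plan selects a system of constraints which, at each of its nodes, defines a compact set between $S_\tau(2\delta,0)$ and $S_\tau(\delta,\epsilon)$. Whatever the thresholds, this system is solvable at $x\in Z$ exactly when the plan is feasible at $x$.

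*Step 2: The singular set.* For a nonempty set $I$ of constraints, let $\Sigma_I$ be the set of $x$ for which some $\mathbf a$ makes all constraints in $I$ defined and binding, with linearly dependent gradients in $\mathbf a$. Let $\Sigma:=\bigcup_I\Sigma_I$.

Membership $x\in\Sigma_I$ means that $(c_i)_{i\in I}$ is a critical value of $\mathbf a\mapsto(P_i(y_{\tau(i)}))_{i\in I}$. By Sard's theorem, we can fix the thresholds so that $Z\cap\Sigma=\emptyset$. (If $p=0$, all gradients are zero and this map has at most one value, so the conclusion is immediate.)

Fix a plan, and let $E$ be the set of $x$ at which its system is solvable. By (a), $E$ is the projection of a compact set, and so is closed. If $x\in E\setminus\Sigma$, the constraints binding at a solution have independent gradients. A small change in $\mathbf a$ therefore makes all the inequalities strict, and $x$ is interior to $E$.

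Each connected component of $\mathbb R^{d_k}\setminus\Sigma$ thus lies in $E$ or in its complement. Since this holds for every plan, distinct points of $Z$ lie in distinct components. It remains to count the components.

*Step 3: Minimal dependences are small.* Working up from the leaves, define a collection $\mathscr I_\tau$ at each node. It consists of all nonempty unions of at most $p+1$ sets, each of which is a single constraint at $\tau$ or a member of $\mathscr I_{\tau'}$ for a child $\tau'$.

Suppose that each $i\in I$ is assigned a vector $\xi_i\in\prod_\tau\mathbb R^p$ supported on the path from the root to $\tau(i)$. We claim that if $(\xi_i)_{i\in I}$ is minimally dependent, then $I\in\mathscr I_{\rm root}$.

The proof is by induction on the height. Let $\bar\xi_i$ be $\xi_i$ with the $p$ root coordinates deleted, and put
$$K:=\Big\{\lambda\in\mathbb R^I:\sum_i\lambda_i\bar\xi_i=0\Big\}.$$
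The relations among the $\xi_i$ form a line, spanned by a vector with no zero entries. This line is cut out of $K$ by $p$ linear equations, so $\dim K\le p+1$.

The space $K$ has a basis of relations whose supports are minimally dependent sets. To obtain one, fix a maximal independent subfamily of $(\bar\xi_i)$ and express each remaining vector in terms of it. Since $K$ contains a vector with no zero entries, these at most $p+1$ supports cover $I$.

Constraints at the root have $\bar\xi_i=0$, and vectors from different child subtrees occupy disjoint coordinates. Each support is therefore a single root constraint or lies in one child subtree. The induction hypothesis applies in the latter case, which does not occur at height one. This proves the claim.

Every dependent family of gradients contains a minimally dependent one, so the claim gives
$$\Sigma=\bigcup_{I\in\mathscr I_{\rm root}}\Sigma_I.\tag{13}$$
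At height $j$ we have $|\mathscr I_\tau|\le n_j$, where $n_0:=1$ and $n_j:=(6M_jn_{j-1})^{p+1}$. As $6M_j\le M_j^3$, induction yields $\log n_j\le3(p+1)\gamma_j$. Also $\gamma_j\ge(p+1)\gamma_{j-1}+1$. By induction again, each $I\in\mathscr I_{\rm root}$ has at most $\gamma_k$ members, and the paths from the root to them form a subtree $\mathscr T_I$ with at most $\gamma_k$ nodes.

*Step 4: Elimination.* Fix $I\in\mathscr I_{\rm root}$. The gradients in the definition of $\Sigma_I$ are dependent exactly when there are numbers $\lambda_i$ with $\sum_i\lambda_i^2=1$, and vectors $\mu_\tau$, such that for every $\tau\in\mathscr T_I$,
$$\sum_{i\in I:\,\tau(i)=\tau}\lambda_i\nabla P_i(y_\tau)+\sum_{f:\,\tau f\in\mathscr T_I}f'(y_\tau)^{\top}\mu_{\tau f}=(\mu_\tau,0).\tag{14}$$
Indeed, by the chain rule, the first coordinates of (14) identify $\mu_\tau$ as the gradient in $x_\tau$ of the terms of $\sum_i\lambda_iP_i(y_{\tau(i)})$ located at or below $\tau$. The last $p$ coordinates then say that the gradient of the whole sum in $a_\tau$ vanishes.

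Treat as unknowns the $y_\tau$, $\lambda_i$ and $\mu_\tau$, the Jacobians on the edges of $\mathscr T_I$, and the auxiliary variables describing the graphs of $(f,f')$ on those edges. There are at most $C\gamma_k$ unknowns. Conditions (12) and (14), the normalization of $\lambda$ and the binding constraints become polynomial equations of bounded degree. Summing their squares gives a single equation of bounded degree.

By (S1), $\Sigma_I$ is a union of sign cells of at most $e^{C\gamma_k}$ polynomials of degree at most $e^{C\gamma_k}$. By (13) and the bound on $n_k$, the same is true of $\Sigma$, and hence of its complement. By (S2), the complement has at most $e^{C\gamma_k}$ connected components. *Q.E.D.*

PROOF OF PROPOSITION 6.1: All constants below depend only on the model. Let $\mathbb X\subset\mathbb R^d$.

*Step 1: A normal form.* Take a cylindrical cell decomposition of $\mathbb G$, with the state coordinates first (van den Dries, 1998, chapter 3). On each cell, the action is determined by $x$ and a fixed set of at most $p$ action coordinates. After padding with zeros, we may therefore treat an action as a pair $(\iota,a)$, where $\iota$ lies in a finite set and $a\in\mathbb R^p$. It is feasible at $x$ when $(x,a)$ belongs to a semialgebraic set $\mathbb G^\iota$. The maps $F$ and $g$ remain semialgebraic.

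Partition each $\mathbb G^\iota\times\mathbb U$ into finitely many semialgebraic *pieces*, on each of which $F$ agrees with a smooth semialgebraic map defined on an open set containing the piece. Such a partition exists by induction on dimension. Each cell projects bijectively onto an open subset of a coordinate space, where a semialgebraic map is smooth off a closed semialgebraic set of lower dimension (see Bochnak, Coste and Roy, 1998). Composition with the projection extends the smooth part, and the induction hypothesis handles the rest.

Fixing $u\in\mathbb U$ in these extensions gives a list $\mathscr F(u)$ of smooth maps on open subsets of $\mathbb R^d\times\mathbb R^p$. Fixing $u$ in the polynomials that define the pieces gives a list $\mathscr P(u)$. For each $\iota$, the signs of $\mathscr P(u)$ at $(x,a)$ determine whether the action is feasible and which piece contains $(x,a,u)$. The lengths of these lists, the degrees, and the complexities of the graphs of $(f,f')$ are bounded independently of $u$.

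For $k\ge1$, define $r_k$ by rounding each coordinate of $g$ down to a multiple of $1/N_k$ before applying $\psi$. By Hölder continuity, we can arrange $\|r_k-r\|\le\rho^{2k}$ with $\log N_k\le Ck$. The condition that a coordinate of $g$ is at least $t$ is semialgebraic jointly in $(x,a,t)$. Hence, for each $\iota$, the value of $r_k$ is determined by the signs of a list $\mathscr R_k$ of at most $CN_k$ polynomials of bounded degree.

*Step 2: Counting patterns.* Given points $u_k^1,\ldots,u_k^{m_k}\in\mathbb U$, to be chosen in step 3, let $v_0:=0$ and
$$v_k(x):=\max_{(\iota,a):\,(x,a)\in\mathbb G^\iota}\Big\{r_k(x,\iota,a)+\frac\rho{m_k}\sum_{i=1}^{m_k}v_{k-1}[F(x,\iota,a,u_k^i)]\Big\}.$$
Inductively, the maximand takes finitely many values, so the maximum is attained. Each $v_k$ is semialgebraic, and $\|v_k\|\le\|\psi\|/(1-\rho)$.

Form a tower in which $\mathscr P_j$ concatenates $\mathscr R_j$ and the lists $\mathscr P(u_j^i)$, while $\mathscr F_j$ concatenates the lists $\mathscr F(u_j^i)$ for $j\ge2$. We can take $M_j=C(N_j+m_j)$.

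We claim that, in the tower of height $k$, each $x\in\mathbb X$ has a feasible plan such that $v_k(x')\ge v_k(x)$ at every $x'\in\mathbb X$ where that plan is feasible.

To construct it, choose an optimal $(\iota,a)$ at $x$, and put the sign cell $S$ containing $(x,a)$ at the root. If $k=1$, no children are needed. Otherwise, for each $i$, let $f_i\in\mathscr F(u_k^i)$ correspond to the piece of $\mathbb G^\iota\times\mathbb U$ containing $(x,a,u_k^i)$. Then $S\subset O_{f_i}$, and $f_i$ agrees with the true transition on $S$. At the child $f_i$, attach the plan supplied by induction for the state $f_i(x,a)$. If the resulting plan is feasible at $x'$, then its root action, paired with $\iota$, is feasible at $x'$. It earns the same rounded reward and has continuation values at least as large. This proves the claim.

Now let $u^1,\ldots,u^N\in\mathbb U$ be arbitrary. Add a layer $k+1$ whose state is $(x,a)\in\mathbb R^{d+p}$, whose action is ignored, and whose lists concatenate the $\mathscr P(u^i)$ and the $\mathscr F(u^i)$. Its size is at most $CN$.

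For fixed $\iota$, the construction just given assigns to each point of $\mathbb G^\iota$ a feasible plan, and every coordinate of (5) is at least as large wherever that plan is feasible. By symmetry, points of the same type give the same vector (5). Applying lemma 8.1 and summing over $\iota$, we obtain
$$\Pi(v_k,N)\le N^Ce^{C\gamma_k}.\tag{15}$$
This also holds trivially for $k=0$.

*Step 3: Choosing the points.* By (15), the class $\{v_{k-1}[F(y,\cdot)]\}$ has pseudo-dimension at most $C\gamma_{k-1}$. Put $m_k:=\lceil C\gamma_{k-1}\rho^{-4k}\rceil$, with $C$ large enough that (E3) gives $\mathbf E\Delta_{m_k}(v_{k-1})\le\rho^{2k}$. Let $u_k^1,\ldots,u_k^{m_k}$ be a realization with $\Delta_{m_k}(v_{k-1})\le\rho^{2k}$. Then $\|v_k-Tv_{k-1}\|\le2\rho^{2k}$, so
$$\rho^{-k}\|v_k-V\|\le\rho^{-(k-1)}\|v_{k-1}-V\|+2\rho^k.$$
Summing gives $\|v_k-V\|\le C\rho^k$.

The numbers $m_k$, $M_k$ and $\gamma_k$ do not depend on $\phi$, and $\log M_k\le Ck+\log\gamma_{k-1}$. This first gives $\gamma_k\le(p+2)\gamma_{k-1}+Ck$, and hence $\log\gamma_k\le Ck$. Substituting back yields
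$$\gamma_k\le(p+1)\gamma_{k-1}+Ck.$$
Therefore $\gamma_k\le C\beta_k$, and (15) completes the proof. *Q.E.D.*

PROOF OF LEMMA 6.1: Consider a step from $(s_j,w)$ to $(s_{j-1},w')$. Here $s_j=t^{p+1}$, $t=Hs_{j-1}$, and $1/t$ is an integer.

For part 1, let $w\in s_j\mathbb Z\cap[0,1]$. Expansion in base $1/t$ gives $w=\sum_{i=0}^pa_it^i$ with every $a_i\in t\mathbb Z\cap[0,1]$. Under the action $(a_1,\ldots,a_p)$ we have $P(\zeta)=\sum_{i=0}^pa_i\zeta^i\in t\mathbb Z$. Thus $w'\in s_{j-1}\mathbb Z$ for every shock. This prescription concerns only countably many pairs $(s,w)$, so it extends to a Borel policy.

For part 2, let $\delta_j(w):=\operatorname{dist}(w,s_jW^{-j}\mathbb Z)$. We claim that, for any action, at most $p$ values of $\zeta$ give $\delta_{j-1}(w')<H^{-2}\delta_j(w)$.

Suppose that distinct values $\zeta_0,\ldots,\zeta_p$ all do so, with outcomes $w'_0,\ldots,w'_p$. Since $P$ has degree at most $p$ and $P(t)=w$, Lagrange interpolation gives
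$$w=H\sum_{i=0}^p\ell_iw'_i,\qquad\ell_i:=\prod_{l\ne i}\frac{t-\zeta_l}{\zeta_i-\zeta_l}.$$
The numerator of $\ell_i$ lies in $t^p\mathbb Z$ and its denominator divides $W$. Hence $\ell_i\in t^pW^{-1}\mathbb Z$. Also $|\ell_i|\le B^p$.

Replace each $w'_i$ by a nearest point of $s_{j-1}W^{-(j-1)}\mathbb Z$. The right side then lies in $s_jW^{-j}\mathbb Z$, and it has moved by less than
$$H(p+1)B^p\,H^{-2}\delta_j(w)\le\delta_j(w).$$
This contradicts the definition of $\delta_j(w)$ and proves the claim.

Conditioning on the past at each step, we find that $\delta_0(w_0)\ge H^{-2k}\delta_k(w)$ with probability at least $(1-p/B)^k$. Finally, the prime $q$ divides neither $N$ nor $W$, so
$$\delta_k(w)=s_kW^{-k}\operatorname{dist}(NW^k/q,\mathbb Z)\ge s_kW^{-k}/q.$$
Combining these two inequalities proves part 2. *Q.E.D.*
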